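\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\Wht}{\mathcal{W}}
\newcommand{\Harm}{\mathcal{H}}
\newcommand{\Conv}{\mathcal{K}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\Leb}{\mathrm{L}}
\newcommand{\Orth}{\mathrm{O}}
\newcommand{\Wass}{\operatorname{W}}
\newcommand{\SWass}{\operatorname{SW}}
\newcommand{\CD}{\operatorname{CD}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dA}{d_{\mathcal A}}
\newcommand{\dW}{d_{\mathrm W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{From Injectivity to Resolution: \\ Optimal Radon--CDT Margins for \\ Convex Templates in High Dimension}
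\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Radon--CDT Margins for Convex Templates}
\institute{}
\maketitle

\begin{abstract}
Whitening followed by sliced Wasserstein alignment defines a metric on
affine classes of measures, so finitely many inequivalent templates have a
positive separation margin. We determine how large this margin can be for
$c$ convex bodies, or log-concave measures, in $\R^n$.
For fixed $k_0$, large $n$ and $2\le c\le\exp(n^{k_0})$, the optimum equals
$\max_{k\ge3}n^{-(k-1)/2}c^{-k!/n^k}$ up to factors depending only on $k_0$.
We also find the optimum for centrally symmetric templates, on which the
metric reduces to a difference of kurtoses up to an error $O(n^{-3/2})$.
Without slicing, a margin of constant order is attainable in the same range.
The upper bounds use the Kannan--Lov\'asz--Simonovits theorem.
The matching examples are harmonic perturbations of the ball.
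\end{abstract}

\section{Introduction}

The \emph{Radon cumulative distribution transform} (R-CDT) describes a measure
by the quantile functions of its projections \cite{kolouri}, and turns the
sliced Wasserstein distance \cite{bonneel} into an $\Leb^2$-distance.
Sonis, Bresch and Kutyniok \cite{sonis} apply it after whitening.
They prove that orthogonal alignment of this \emph{whitened R-CDT} (WR-CDT)
gives a metric $\dA$ on affine classes of planar measures, and they note that
the construction extends to $\R^n$.
Any $c$ inequivalent templates then have a \emph{margin} $\gamma>0$, their least
pairwise distance, and nearest-template classification tolerates feature errors
below $\gamma/2$. The size of $\gamma$ is left open.

In high dimension there is a known obstacle: most projections of a whitened
convex body are almost Gaussian \cite{sudakov,klartag07}.
Bobkov, Chistyakov and G\"otze \cite{bcg} proved the rate $(\log n)/n$
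under a Poincar\'e inequality.
For log-concave measures, the optimal rate $1/n$ was recently obtained
by Hu \cite{hu} in $\Wass_1$ and by Klartag \cite{klartag26}
in the Kolmogorov distance.
These results are the closest to ours. They bound the distance to one
reference measure, but do not tell how many classes can be distinguished
at the scale $1/n$ or below it.

We answer this question at every polynomial scale.
Fix $k_0\ge3$, let $n$ be large, and let $2\le c\le\exp(n^{k_0})$.
Up to factors depending only on $k_0$, the best margin of $c$ convex bodies,
or of $c$ log-concave measures, is
\[
    \max_{k\ge3}\; n^{-(k-1)/2}\,c^{-k!/n^k}.
\]
For centrally symmetric templates, the maximum runs over even $k\ge 4$
and a term $1/(cn)$ is added (Thm.~\ref{thm: main}).
Thus the margin descends a staircase, see Tab.~\ref{tab: stairs}.
For instance, $\exp(n^3)$ convex bodies can have a margin of order $1/n$,
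but only boundedly many symmetric ones can.
The reason is that $\dA$ compares symmetric log-concave measures through
a single number, up to an error $O(n^{-3/2})$ (Thm.~\ref{thm: kurtosis}).
The decay is caused by slicing, since the unsliced analogue of $\dA$
admits a margin of constant order throughout this range.

\begin{table}[t]
\centering
\caption{Order of the optimal margin for $c$ convex bodies in $\R^n$, for large $n$.}
\label{tab: stairs}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
\toprule
$c$ & $2$ & $\lfloor e^{n^3}\rfloor$ & $\lfloor e^{n^4}\rfloor$
    & $\lfloor e^{n^5}\rfloor$ & $\lfloor e^{n^6}\rfloor$\\
\midrule
$\dA$, all bodies & $n^{-1}$ & $n^{-1}$ & $n^{-3/2}$ & $n^{-2}$ & $n^{-5/2}$\\
$\dA$, symmetric bodies & $n^{-1}$ & $n^{-3/2}$ & $n^{-3/2}$ & $n^{-5/2}$ & $n^{-5/2}$\\
unsliced, either class & $1$ & $1$ & $1$ & $1$ & $1$\\
\bottomrule
\end{tabular}
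\end{table}

For the upper bounds, we compare the sliced distance of whitened log-concave
measures with a Euclidean distance of their cumulants, to any polynomial
accuracy (\S~\ref{sec: cumulants}).
For the lower bounds, we perturb the ball by harmonics of degree $k$ and show
that the $k$th moments determine the perturbation stably (\S~\ref{sec: bodies}).

\section{Background and the Separation Margin}

We write $x\lesssim y$ or $x=O(y)$ if $|x|\le Cy$, and $x\asymp y$ if
$x\lesssim y\lesssim x$.
Constants $C$ may depend on the fixed orders and exponents of a statement,
such as $j,k,k_0,m,p,q,N$. They never depend on $n$, on $c$, or on the measures.
\emph{Throughout, $n$ exceeds a threshold that depends only on the same
fixed parameters.}

\subsection{Whitening and Affine Classes}

Let $\sigma$ be the uniform probability measure on $\Sph$.
Let $\rho$ be the standard Gaussian measure on $\R$, with density $\varphi$
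and distribution function $\Phi$.
For $X\sim\mu$ with finite second moments, let $F_{\theta,\mu}$ be the
distribution function of $\langle X,\theta\rangle$.
The R-CDT with reference $\rho$ and the sliced Wasserstein distance are
\begin{gather*}
    Q_{\theta,\mu}(z)\coloneqq\inf\{x: F_{\theta,\mu}(x)>\Phi(z)\},\\
    \SWass_2^2(\mu,\nu)\coloneqq
    \iint|Q_{\theta,\mu}(z)-Q_{\theta,\nu}(z)|^2\dd\rho(z)\dd\sigma(\theta).
\end{gather*}
Every other atomless reference gives the same distance.
If $\mu$ has mean $m_\mu$ and covariance $\Sigma_\mu\succ0$, then $\Wht[\mu]$
denotes the law of $\Sigma_\mu^{-1/2}(X-m_\mu)$.
It is \emph{whitened}, i.e.\ it has mean $0$ and covariance $I$.
An invertible affine map changes $\Wht[\mu]$ only by an orthogonal map.
Hence the metric of \cite{sonis} and its unsliced analogue,
\begin{align*}
    \dA([\mu],[\nu])&\coloneqq\min_{O\in\Orth_n(\R)}
        \SWass_2\bigl(\Wht[\mu],O_\#\Wht[\nu]\bigr),\\
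    \dW([\mu],[\nu])&\coloneqq\min_{O\in\Orth_n(\R)}
        n^{-1/2}\,\Wass_2\bigl(\Wht[\mu],O_\#\Wht[\nu]\bigr),
\end{align*}
depend only on the affine classes $[\mu]$ and $[\nu]$.
Projecting a coupling gives $\dA\le\dW$,
and the independent coupling gives $\dW\le\sqrt2$.
The \emph{optimal margin} of $c\ge2$ templates from a family $\Fam$ is
\[
    \gamma(\Fam,c)\coloneqq\sup_{\mu_1,\dots,\mu_c\in\Fam}\;
    \min_{i\ne j}\dA([\mu_i],[\mu_j]).
\]
We define $\gamma_{\mathrm W}(\Fam,c)$ in the same way from $\dW$.
Some restriction on the templates is needed to make the question meaningful.

\begin{example}
For $0<s<1$, the measure $(1-s)\delta_0+s\,\mathcal N(0,I/s)$ is whitened and
orthogonally invariant. Its R-CDT is a unit vector supported on a set of measure $s$,
so it tends weakly to zero as $s\to0$.
Rapidly decreasing values of $s$ therefore give margins arbitrarily close to
$\sqrt2$, for every $n$ and $c$.
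\end{example}

\subsection{Log-concave Measures}

Let $\LC_n$ be the set of probability measures on $\R^n$ with a log-concave density.
Let $\Conv_n\subset\LC_n$ consist of the uniform measures on convex bodies.
The subsets of centrally symmetric measures are
$\LC_n^{\mathrm s}$ and $\Conv_n^{\mathrm s}$.
For whitened $\mu\in\LC_n$ and fixed $j$, Borell's lemma \cite{bgvv} gives
\begin{equation}
    \label{eq: borell}
    \E|\langle X,\theta\rangle|^j\lesssim1\quad(\theta\in\Sph),
    \qquad\text{and hence}\qquad \E|X|^j\lesssim n^{j/2}.
\end{equation}
The Kannan--Lov\'asz--Simonovits (KLS) theorem, proved in the recent preprints
\cite[Thm.~1.1]{bkl} and \cite{bk}, provides a universal constant $C_{\mathrm P}$ with
\begin{equation}
    \label{eq: kls}
    \Var_\mu(f)\le C_{\mathrm P}\int|\nabla f|^2\dd\mu
\end{equation}
for all whitened $\mu\in\LC_n$ and all locally Lipschitz $f\in\Leb^2(\mu)$.
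It implies $\mathbb P(|f(X)-\E f(X)|\ge t)\le Ce^{-t/C}$
for $1$-Lipschitz $f$ \cite{bgl}.
Our lower bounds on the margin do not use \eqref{eq: kls}.

\subsection{Tensors and Spherical Harmonics}

We identify a symmetric $m$-tensor $T$ with the polynomial
$T(x)=\langle T,x^{\otimes m}\rangle$.
We write $|T|$ for its Hilbert--Schmidt norm and $\|T\|$ for its norm in
$\Leb^2(\sigma)$. Contracting two indices gives $\tr T$, and $|\tr T|\le\sqrt n\,|T|$.
The traceless $\ell$-tensors form the space $\Harm_\ell$ of harmonic
homogeneous polynomials of degree $\ell$.
There is a unique decomposition $T=\sum_i|x|^{2i}\,\pi_{m-2i}T$ with
$\pi_\ell T\in\Harm_\ell$, and its terms are orthogonal in $\Leb^2(\sigma)$.
Multiples of $|x|^2$ are Hilbert--Schmidt orthogonal to traceless tensors,
so $|\pi_mT|\le|T|$.
Finally, $D_k\coloneqq\dim\Harm_k=n^k/k!+O(n^{k-1})$, and therefore
\begin{equation}
    \label{eq: dimension}
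    c^{-1/D_k}\asymp c^{-k!/n^k}\qquad\text{whenever}\quad\log c\le n^{k+1}.
\end{equation}

\begin{lemma}
\label{lem: tensors}
Let $T$ be a symmetric $m$-tensor. Then
\begin{enumerate}
    \item[i)] $\|T\|\gtrsim n^{-m/2}|T|$, and $\|T\|\asymp n^{-m/2}|T|$ if $T\in\Harm_m$,
    \item[ii)] $\|T\|_{\Leb^p(\sigma)}\lesssim\|T\|$ for each fixed $p\ge2$,
    \item[iii)] $\|\pi_\ell T\|\lesssim n^{-m/2}|\tr^jT|$ for $m=\ell+2j$,
    and $\|T\|\lesssim n^{-m/4}|T|$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a standard Gaussian vector $Z$ in $\R^n$, polar coordinates give
$\E|T(Z)|^p\asymp n^{mp/2}\int|T|^p\dd\sigma$.
The Hermite component of degree $m$ of $T(Z)$ has second moment $m!\,|T|^2$,
and it equals $T(Z)$ if $T$ is traceless. This proves (i), and Gaussian
hypercontractivity \cite{bgl} proves (ii).

For $h\in\Harm_r$, we have $\Delta(|x|^{2i}h)=2i(2i+2r+n-2)|x|^{2i-2}h$.
Hence the traceless part of $\Delta^jT=\frac{m!}{\ell!}\tr^jT$ is
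$b\,\pi_\ell T$ with $b\asymp n^j$.
Thus $|\pi_\ell T|\lesssim n^{-j}|\tr^jT|$, and (i) gives the first claim in (iii).
The second follows from $|\tr^jT|\le n^{j/2}|T|$ and $j\le m/2$.
\qed
\end{proof}

\begin{lemma}
\label{lem: moments}
For whitened $\mu,\nu\in\LC_n$, the moment tensors
$M_j[\mu]\coloneqq\E X^{\otimes j}$ satisfy
$\|M_j[\mu]-M_j[\nu]\|\lesssim\SWass_2(\mu,\nu)$.
\end{lemma}
\begin{proof}
We have $M_j[\mu](\theta)=\int Q_{\theta,\mu}^j\dd\rho$ and
$|x^j-y^j|\le j(|x|+|y|)^{j-1}|x-y|$.
Apply the Cauchy--Schwarz inequality and \eqref{eq: borell}.
\qed
\end{proof}

\section{Cumulants and the Linearized WR-CDT}
\label{sec: cumulants}

Let $\mu\in\LC_n$ be whitened and $X\sim\mu$.
Put $\hat\mu(\xi)\coloneqq\E e^{\ii\langle\xi,X\rangle}$ and, near the origin,
$\Lambda(z)\coloneqq\log\E e^{\langle z,X\rangle}$.
The \emph{cumulant tensors} are $\kappa_m=\kappa_m^\mu\coloneqq\nabla^m\Lambda(0)$,
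so $\kappa_m(\theta)$ is the $m$th cumulant of $\langle X,\theta\rangle$.
For $f\in\Leb^2(\mu)$, the \emph{tilt average}
$z\mapsto\E[f(X)e^{\langle z,X\rangle-\Lambda(z)}]$ is analytic near the origin.
Let $t_j[f]$ be its homogeneous Taylor term of degree $j$.

The following lemma iterates the Stein kernel construction of Courtade, Fathi and
Pananjady \cite{cfp}, as in Fathi \cite{fathi}.
Bounds of this kind on $t_j[f]$, and on $\kappa_m(v,\cdot)$ below,
also appear in \cite{bkl}.

\begin{lemma}
\label{lem: stein}
Let $f\in\Leb^2(\mu)$ and $N\ge1$. Then $|t_N[f]|^2\lesssim\Var_\mu(f)$.
Moreover, there is a field $\tau_N$ of $N$-tensors with
$\E|\tau_N(X)|^2\lesssim\Var_\mu(f)$ such that, for all $\xi\in\R^n$,
\begin{equation}
    \label{eq: stein}
    \E\bigl[f(X)e^{\ii\langle\xi,X\rangle}\bigr]
    =\hat\mu(\xi)\sum_{j<N}t_j[f](\ii\xi)
    +\E\bigl[\langle\tau_N(X),(\ii\xi)^{\otimes N}\rangle e^{\ii\langle\xi,X\rangle}\bigr].
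\end{equation}
\end{lemma}
\begin{proof}
Let $g$ range over bounded smooth functions with bounded derivatives.
By \eqref{eq: kls}, $\nabla g\mapsto\Cov_\mu(f,g)$ is a well-defined functional of norm
at most $(C_{\mathrm P}\Var_\mu f)^{1/2}$ on a subspace of $\Leb^2(\mu;\R^n)$.
Hence there is a field $\tau_1$ with
$\Cov_\mu(f,g)=\E\langle\tau_1,\nabla g\rangle$ and
$\E|\tau_1|^2\le C_{\mathrm P}\Var_\mu f$.
Applying this to each entry of $\tau_j$ defines $\tau_{j+1}$.
With $\tau_0\coloneqq f$, we obtain
\[
    \E[fg]=\sum_{j<N}\langle\E\tau_j,\E\nabla^jg\rangle+\E\langle\tau_N,\nabla^Ng\rangle,
    \qquad \E|\tau_j|^2\le C_{\mathrm P}^j\Var_\mu f\quad(j\ge1).
\]
Take $g=e^{\ii\langle\xi,\cdot\rangle}$.
Dividing by $\hat\mu(\xi)$ for small $\xi$ and comparing Taylor terms shows that
$t_j[f]$ is the symmetrization of $\E\tau_j$. Both claims follow.
\qed
\end{proof}

The relevant scales are $\eps_k\coloneqq n^{-(k-1)/2}$.

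\begin{lemma}
\label{lem: cumulants}
For $m\ge3$, it holds that
\begin{equation}
    \label{eq: harmonics}
    \|\pi_m\kappa_m\|\lesssim\eps_m,
    \qquad
    \|\pi_\ell\kappa_m\|\lesssim\eps_{\ell+j+1}
    \quad\text{for } m=\ell+2j,\ j\ge1.
\end{equation}
In particular, $\|\kappa_m\|\lesssim\eps_3=1/n$.
\end{lemma}
\begin{proof}
The tilt average of $\langle v,\cdot\rangle$ is $\partial_v\Lambda$.
Lem.~\ref{lem: stein} therefore gives $|\kappa_r(v,\cdot)|\lesssim|v|$ for each $r\ge2$.
Summing over an orthonormal basis yields $|\kappa_r|\lesssim\sqrt n$.

The tilt average of $f=|x|^2$ is $\Delta\Lambda+|\nabla\Lambda|^2$, and
$\Var_\mu f\le4C_{\mathrm P}n$.
Thus $\tr\kappa_m$ is a linear combination, with coefficients depending only on $m$,
of $t_{m-2}[f]$ and the symmetrizations of
\[
    \sum_{i=1}^n\kappa_r(e_i,\cdot)\otimes\kappa_{m-r}(e_i,\cdot),
    \qquad 2\le r\le m-2.
\]
Each such sum is the product of a matrix of operator norm $O(1)$ and a matrix of
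Hilbert--Schmidt norm $O(\sqrt n)$.
Hence $|\tr\kappa_m|\lesssim\sqrt n$, and $|\tr^j\kappa_m|\lesssim n^{j/2}$ for $j\ge1$.
Now Lem.~\ref{lem: tensors}(iii) gives \eqref{eq: harmonics}.
The last claim holds because $m\ge3$ forces $\ell+j\ge2$.
\qed
\end{proof}

We next expand the slices to arbitrary order.
For independent summands, Edgeworth corrections of randomly weighted sums and
expansions in transport distances were studied by Bobkov \cite{bobkov20,bobkov18}.
Our treatment of high frequencies follows \cite{bcg}.
For $a=(a_3,\dots,a_N)\in\R^{N-2}$, put
\[
    w_a(t)\coloneqq\sum_{m=3}^Na_m\frac{(\ii t)^m}{m!},
    \qquad
    g_a(t)\coloneqq e^{-t^2/2}\sum_{j=0}^N\frac{w_a(t)^j}{j!}.
\]
Let $H_m$ be the monic Hermite polynomials for $\rho$.
The function $H_m\varphi=-(H_{m-1}\varphi)'$ has Fourier transform
$(\ii t)^me^{-t^2/2}$. Hence $g_a(t)=\int e^{\ii tx}\dd G_a(x)$, where
\begin{equation}
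    \label{eq: edgeworth}
    G_a=\Phi-\varphi\,P(a,\cdot),
    \qquad P(0,\cdot)=0,
    \qquad \partial_{a_m}P(0,\cdot)=H_{m-1}/m!,
\end{equation}
and $P$ is a real polynomial depending only on $N$.

\begin{proposition}
\label{prop: edgeworth}
Let $q\ge1$ be an integer, $N\coloneqq8q+5$, and
$\kappa(\theta)\coloneqq(\kappa_m(\theta))_{m=3}^N$.
Outside a set of directions of $\sigma$-measure $O(n^{-q})$,
\[
    |\kappa(\theta)|\le n^{-1/2}
    \qquad\text{and}\qquad
    \sup_{x\in\R}|F_{\theta,\mu}(x)-G_{\kappa(\theta)}(x)|\lesssim n^{-q}.
\]
\end{proposition}
\begin{proof}
We discard three sets of measure $O(n^{-q})$, each by Markov's inequality.
By Lem.~\ref{lem: tensors}(ii) and Lem.~\ref{lem: cumulants},
$\int|\kappa(\theta)|^{2q}\dd\sigma\lesssim n^{-2q}$.
So we may assume that $a\coloneqq\kappa(\theta)$ satisfies $|a|\le n^{-1/2}$.
Then $\sup|G_a'|\lesssim1$. With $f_\theta(t)\coloneqq\hat\mu(t\theta)$,
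Esseen's smoothing inequality \cite[\S~XVI.3]{feller} reads
\begin{equation}
    \label{eq: esseen}
    \sup|F_{\theta,\mu}-G_a|\lesssim
    \int_0^{n^q}\frac{|f_\theta(t)-g_a(t)|}{t}\dd t+n^{-q}.
\end{equation}

\emph{Low frequencies.}
Apply \eqref{eq: stein} to the coordinate $x_i$ with $\xi=t\theta$,
multiply by $\ii\theta_i$, and sum over $i$. This gives
\[
    \bigl|f_\theta'(t)-(w_a'(t)-t)f_\theta(t)\bigr|\le|t|^Nr(\theta),
    \qquad
    r(\theta)\coloneqq\E|\langle\tau(X),\theta^{\otimes(N+1)}\rangle|,
\]
where $\tau$ collects the $n$ fields $\tau_N$, so that $\E|\tau|^2\lesssim n$.
Lem.~\ref{lem: tensors}(iii), applied to the symmetrization of $\tau(X)$, yields
$\|r\|\lesssim n^{1/2-(N+1)/4}=n^{-2q-1}$.
So we may assume $r(\theta)\le n^{-q-1}$.
On $[0,\log n]$ we have $|w_a|\le1$. Variation of constants gives there
\[
    |f_\theta(t)-e^{w_a(t)-t^2/2}|
    \le e^2\int_0^te^{(s^2-t^2)/2}s^Nr(\theta)\dd s
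    \lesssim t^{N+1}n^{-q-1}.
\]
Also $|e^{w_a(t)-t^2/2}-g_a(t)|\lesssim e^{-t^2/2}|w_a(t)|^{N+1}\lesssim t\,n^{-q-1}$.
Hence $[0,\log n]$ contributes $O(n^{-q})$ to \eqref{eq: esseen}.

\emph{High frequencies.}
For an independent copy $X'$ of $X$, we have
$\int|f_\theta(t)|^2\dd\sigma=\E\,\hat\sigma(t(X-X'))$, and
$|\hat\sigma(\xi)|\le5e^{-|\xi|^2/(2n)}+4e^{-n/12}$ by \cite[(3.1)]{bcg}.
The vector $(X-X')/\sqrt2$ is whitened and log-concave.
Thus \eqref{eq: kls} gives $(\E|X-X'|)^2\ge2n-2C_{\mathrm P}$, and then
$\mathbb P(|X-X'|\le\sqrt n)\lesssim e^{-\sqrt n/C}$. Consequently,
\[
    \int|f_\theta(t)|\dd\sigma(\theta)\lesssim e^{-(\log n)^2/4}
    \qquad\text{for all } t\ge\log n.
\]
The average of $\int_{\log n}^{n^q}|f_\theta(t)|\,t^{-1}\dd t$ over $\theta$
is therefore $O(n^{-2q})$, and we may assume that this integral is at most $n^{-q}$.
Since $|g_a(t)|\lesssim e^{-t^2/4}$, the remaining part of \eqref{eq: esseen}
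is $O(n^{-q})$ as well.
\qed
\end{proof}

Inverting the expansion, in the manner of Cornish and Fisher, leads to the
\emph{cumulant distance}
\[
    \CD_N^2(\mu,\nu)\coloneqq\sum_{m=3}^N\frac{\|\kappa_m^\mu-\kappa_m^\nu\|^2}{m\cdot m!}.
\]
We need the nonlinear terms to cause only a \emph{relative} error,
because their absolute size can far exceed the margins in question.

\begin{proposition}
\label{prop: linear}
For every integer $p\ge1$ there is $N\ge p+3$ such that all whitened
$\mu,\nu\in\LC_n$ satisfy
\[
    \bigl|\SWass_2(\mu,\nu)-\CD_N(\mu,\nu)\bigr|\lesssim n^{-1/2}\CD_N(\mu,\nu)+n^{-p}.
\]
\end{proposition}
\begin{proof}
Take $N$ from Prop.~\ref{prop: edgeworth} with $q=6p$, and put
$R\coloneqq\sqrt{8p\log n}$.
Let $|z|\le R$ and $|a|\le n^{-1/2}$.
For $|x-z|\le1/R$, \eqref{eq: edgeworth} gives
\[
    G_a'(x)=\varphi(x)\bigl(1+xP(a,x)-\partial_xP(a,x)\bigr)
    \asymp\varphi(z)\gtrsim n^{-4p}.
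\]
Moreover, $|G_a(z)-\Phi(z)|\lesssim\varphi(z)\,n^{-1/2}(1+|z|)^C$.
So this interval contains exactly one solution $x=x_a(z)$ of $G_a(x)=\Phi(z)$, and
$|x_a(z)-z|\lesssim n^{-1/2}(1+|z|)^C$.
Implicit differentiation yields, with a larger $C$,
\[
    \partial_{a_m}x_a(z)
    =\frac{\partial_{a_m}P(a,x)}{1+xP(a,x)-\partial_xP(a,x)}
    =\frac{H_{m-1}(z)}{m!}+O\bigl(n^{-1/2}(1+|z|)^C\bigr).
\]

Let $\theta$ avoid the exceptional sets of $\mu$ and $\nu$, and put
$a\coloneqq\kappa^\mu(\theta)$, $b\coloneqq\kappa^\nu(\theta)$.
Moving $x_a(z)$ by $\pm n^{-p}$ changes $G_a$ by $\gtrsim n^{-5p}$,
whereas $|F_{\theta,\mu}-G_a|\lesssim n^{-6p}$.
Hence $|Q_{\theta,\mu}(z)-x_a(z)|\le n^{-p}$, and likewise for $\nu$ and $b$.
Integrating the above derivative along the segment from $b$ to $a$ shows that
\[
    Y(z,\theta)\coloneqq Q_{\theta,\mu}(z)-Q_{\theta,\nu}(z)
    -\sum_{m=3}^N(\kappa_m^\mu-\kappa_m^\nu)(\theta)\frac{H_{m-1}(z)}{m!}
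\]
satisfies $|Y(z,\theta)|\lesssim n^{-1/2}|a-b|(1+|z|)^C+n^{-p}$.

The remaining pairs $(z,\theta)$ have measure $O(n^{-4p})$.
By \eqref{eq: borell}, $Y$ has norm $O(1)$ in $\Leb^4(\rho\otimes\sigma)$,
so by H\"older's inequality they contribute $O(n^{-p})$ to its $\Leb^2$-norm. Thus
$\|Y\|_{\Leb^2(\rho\otimes\sigma)}\lesssim n^{-1/2}\CD_N(\mu,\nu)+n^{-p}$.
The Hermite polynomials are orthogonal with $\int H_{m-1}^2\dd\rho=(m-1)!$,
so the sum in the definition of $Y$ has $\Leb^2$-norm $\CD_N(\mu,\nu)$.
\qed
\end{proof}

For any $\mu\in\LC_n$ and $X\sim\Wht[\mu]$, let $v_\mu\coloneqq\Var(|X|^2)/n$.
This affine invariant is a rescaling of Mardia's kurtosis
$\E|X|^4=n^2+nv_\mu$ \cite{mardia}, and $0\le v_\mu\le4C_{\mathrm P}$.
Spherical integration gives
\begin{equation}
    \label{eq: kurtosis}
    \int M_4[\Wht[\mu]]\dd\sigma=\frac{3\,\E|X|^4}{n(n+2)}=\frac{3(n+v_\mu)}{n+2}.
\end{equation}

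\begin{theorem}
\label{thm: kurtosis}
For centrally symmetric $\mu,\nu\in\LC_n^{\mathrm s}$, it holds that
\[
    \dA([\mu],[\nu])=\sqrt{\frac3{32}}\;\frac{|v_\mu-v_\nu|}{n}+O(n^{-3/2}).
\]
The same formula holds for $\SWass_2(\Wht[\mu],O_\#\Wht[\nu])$ with any $O\in\Orth_n(\R)$.
\end{theorem}
\begin{proof}
Apply Prop.~\ref{prop: linear} with $p=2$ to $\Wht[\mu]$ and $O_\#\Wht[\nu]$.
Their odd cumulants vanish.
By \eqref{eq: harmonics}, all components $\pi_\ell\kappa_m$ with even $m\ge4$
have norm $O(n^{-3/2})$, except for $\pi_0\kappa_4$.
By \eqref{eq: kurtosis}, the two values of $\pi_0\kappa_4$ differ by
$3|v_\mu-v_\nu|/(n+2)=O(1/n)$.
The claim follows, since $3/\sqrt{4\cdot4!}=\sqrt{3/32}$.
\qed
\end{proof}

\section{Harmonic Perturbations of the Ball}
\label{sec: bodies}

Fix $k\ge3$. For a small constant $\beta=\beta(k)>0$, consider the convex set
\[
    \Omega\coloneqq\Bigl\{J\in\Harm_k:\max_{\Sph}|J|\le\beta\Bigr\}.
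\]
For $J\in\Omega$, let $\mu_J$ be the uniform probability measure on
\[
    K_J\coloneqq\{x\in\R^n:V_J(x)\le n\},
    \qquad V_J(x)\coloneqq|x|^2e^{-2J(x/|x|)},\quad V_J(0)\coloneqq0.
\]
This set has radial function $\sqrt n\,e^J$, and it is centrally symmetric if $k$ is even.

By polarization, the first and second derivatives of $J$ in unit directions are
$O(\beta)$ on $\Sph$, uniformly in $n$.
Hence $\|\nabla^2V_J-2I\|_{\op}\lesssim\beta$ away from the origin.
Let $\nabla_S$ denote the covariant derivative on the sphere.
A homogeneous polynomial $f$ of degree $\ell$ satisfies, at $\theta\in\Sph$,
\begin{equation}
    \label{eq: spherical}
    |\nabla f|^2=|\nabla_Sf|^2+\ell^2f^2,
    \qquad
    \nabla_S^2f=(\nabla^2f-\ell fI)\big|_{\theta^\perp}.
\end{equation}
We can therefore fix $\beta$ so that, for all $J\in\Omega$,
\begin{equation}
    \label{eq: beta}
    \nabla^2V_J\succeq I,\qquad
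    |\nabla_SJ|\le\tfrac12,\qquad
    \|\nabla_S^2J\|_{\op}\le\tfrac12,\qquad
    e^{k\beta}\le\tfrac32.
\end{equation}

\begin{lemma}
\label{lem: convex}
For $J\in\Omega$, the set $K_J$ is a convex body, $|m_{\mu_J}|\le2\sqrt n$, and
$\Sigma_{\mu_J}\preceq2I$.
\end{lemma}
\begin{proof}
The function $V_J-|x|^2/2$ is convex on lines missing the origin, and thus convex
by continuity. So $K_J$ is convex, and it lies in the ball of radius $2\sqrt n$.
By the Brascamp--Lieb inequality \cite{bgl}, the probability measure with density
proportional to $e^{-V_J}$ has covariance at most $I$.
Since $e^{-V_J}=\int_0^\infty e^{-t}\,\mathbf 1_{\{V_J\le t\}}\dd t$, this measure is
the law of $\sqrt{\Gamma/n}\,X$, where $X\sim\mu_J$ and $\Gamma$ is an independent
Gamma variable with shape $n/2+1$ and scale $1$.
Conditioning on $\Gamma$ gives
$I\succeq(\E\Gamma/n)\Sigma_{\mu_J}\succeq\Sigma_{\mu_J}/2$.
\qed
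\end{proof}

\begin{lemma}
\label{lem: packing}
For $0<\delta\le1$, there is a set $\Omega_\delta\subset\Omega$ with at least
$\frac12\delta^{-D_k}$ elements such that $|J-J'|\gtrsim\delta\,n^{(k-1)/2}$
for distinct $J,J'\in\Omega_\delta$.
\end{lemma}
\begin{proof}
Let $Z$ be a standard Gaussian vector in $(\Harm_k,|\cdot|)$. For unit vectors $\theta,\theta'$,
\[
    \E(Z(\theta)-Z(\theta'))^2\le|\theta^{\otimes k}-\theta'^{\otimes k}|^2
    \le k^2|\theta-\theta'|^2 .
\]
The Sudakov--Fernique inequality \cite{vershynin} thus gives
$\E\max_{\Sph}|Z(\cdot)|\le2k\sqrt n$.
Since $\E|Z|\asymp n^{k/2}$, a uniform element $U$ of the unit ball of $\Harm_k$
satisfies $\E\max_{\Sph}|U(\cdot)|\lesssim n^{-(k-1)/2}$.
By Markov's inequality, $\Omega$ contains half the volume of a ball of radius
$r\asymp n^{(k-1)/2}$.
Let $\Omega_\delta$ be a maximal $\delta r$-separated subset of $\Omega$.
The balls of radius $\delta r$ around its points cover $\Omega$,
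and comparing volumes proves the claim.
\qed
\end{proof}

Let $\omega_J$ be the probability measure on $\Sph$ with density proportional
to $e^{(n+k)J}$. For random $J$, it resembles a spherical spin glass \cite{crisanti}
at high temperature.
Its density may vary by a factor exponential in $n$, so we cannot compare it
pointwise with $\sigma$. Nevertheless, no harmonic of degree $k$ loses more than a
constant factor of its variance.

\begin{proposition}
\label{prop: variance}
For all $J\in\Omega$ and $h\in\Harm_k$, it holds that
$\Var_{\omega_J}(h)\gtrsim n^{-k}|h|^2$.
\end{proposition}
\begin{proof}
All expectations refer to $\omega_J$. The operator
$L\coloneqq\Delta_S+(n+k)\langle\nabla_SJ,\nabla_S\,\cdot\,\rangle$
satisfies $\E Lf=0$ and $\E|\nabla_Sf|^2=-\Cov(f,Lf)$.
Let $f\in\Harm_\ell$ with $1\le\ell\le k$.
The integrated Bochner formula \cite{bgl}, together with \eqref{eq: beta}
and \eqref{eq: spherical}, gives
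\begin{align*}
    \E(Lf)^2
    &=\E\bigl[|\nabla_S^2f|^2+(n-2)|\nabla_Sf|^2
        -(n+k)\nabla_S^2J(\nabla_Sf,\nabla_Sf)\bigr]\\
    &\le\E\bigl[2|\nabla^2f|^2+2n\ell^2f^2+2n|\nabla_Sf|^2\bigr]
    =2\,\E|\nabla^2f|^2+2n\,\E|\nabla f|^2.
\end{align*}
Next, $\Delta_Sf=-\ell(\ell+n-2)f$ and $\E Lf=0$ imply
\[
    \ell\,|\E f|\le\frac{n+k}{2(n-1)}\,\E|\nabla_Sf|\le\bigl(\E|\nabla_Sf|^2\bigr)^{1/2}.
\]
By \eqref{eq: spherical}, therefore,
$\E|\nabla f|^2\le2\,\E|\nabla_Sf|^2+k^2\Var f$.
Estimating $-\Cov(f,Lf)$ by the Cauchy--Schwarz inequality, we obtain
\begin{equation}
    \label{eq: step}
    \E|\nabla f|^2\le
    \Bigl(8\Var(f)\,\bigl(\E|\nabla^2f|^2+n\,\E|\nabla f|^2\bigr)\Bigr)^{1/2}+k^2\Var f.
\end{equation}

Put $a_j\coloneqq n^{-j}\,\E|\nabla^jh|^2$ and
$b_j\coloneqq n^{-j}\,\E|\nabla^jh-\E\nabla^jh|^2\le a_j$.
For $j<k$, the entries of $\nabla^jh$ belong to $\Harm_{k-j}$.
Sum \eqref{eq: step} over these entries, apply the Cauchy--Schwarz inequality again,
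and use $k^2\le n$. The result is
\[
    a_{j+1}\le\sqrt{8b_j(a_{j+2}+a_{j+1})}+b_j,\qquad 0\le j<k.
\]
Hence $a_{j+2}\lesssim a_{j+1}$ implies $a_{j+1}\lesssim b_j\le a_j$.
Since $a_{k+1}=0$, downward induction gives
$a_k\lesssim a_{k-1}\lesssim\dots\lesssim a_1\lesssim b_0$.
Finally, $a_k=n^{-k}k!^2|h|^2$ and $b_0=\Var h$.
\qed
\end{proof}

Define $T_J\in\Harm_k$ by $\langle T_J,h\rangle=n^{k/2}\int h\dd\omega_J$
for all $h\in\Harm_k$. Polar coordinates and \eqref{eq: beta} give
\begin{equation}
    \label{eq: polar}
    \pi_kM_k[\mu_J]=\lambda_JT_J,
    \qquad
    \lambda_J\coloneqq\frac{n}{n+k}\,
    \frac{\int e^{(n+k)J}\dd\sigma}{\int e^{nJ}\dd\sigma}\in[\tfrac12,2].
\end{equation}

\begin{corollary}
\label{cor: monotone}
For $J,J'\in\Omega$, it holds that
$\langle T_J-T_{J'},J-J'\rangle\gtrsim n^{1-k/2}|J-J'|^2$.
\end{corollary}
\begin{proof}
Let $h=J-J'$. The derivative of $s\mapsto\int h\dd\omega_{J'+sh}$ is
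$(n+k)\Var_{\omega_{J'+sh}}(h)$, and $J'+sh\in\Omega$ for $s\in[0,1]$.
Integrate and apply Prop.~\ref{prop: variance}.
\qed
\end{proof}

It remains to pass from bodies to affine classes.
The affine group has only $O(n^2)$ parameters, while $D_k\gtrsim n^3$,
so we can remove it by counting.
A similar principle is used in Pisier's packing of the Banach--Mazur compactum
\cite{pisier}.

\begin{proposition}
\label{prop: lower}
Let $k\ge3$ and $c\ge2$. Let $\Fam=\Conv_n$, or let $k$ be even and
$\Fam=\Conv_n^{\mathrm s}$.
\begin{enumerate}
    \item[i)] If $c^{-1/D_k}\ge n^{-3}$, then $\gamma(\Fam,c)\gtrsim\eps_k\,c^{-1/D_k}$.
    \item[ii)] If $c\le\exp(n^k)$, then $\gamma_{\mathrm W}(\Fam,c)\gtrsim1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $\delta\coloneqq\frac12c^{-1/D_k}$, so that $\Omega_\delta$ has at least
$2^{D_k-1}c$ elements.
We find a radius $\eps$ of the claimed order with the following property:
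for each whitened $\nu\in\LC_n$, at most $2^{D_k-1}$ elements $J\in\Omega_\delta$
have $[\mu_J]$ within distance $\eps$ of $[\nu]$.
Greedy selection then gives $c$ classes with pairwise distances above $\eps$.

Fix $\nu$ and consider
\[
    \Xi(A,y,\lambda)\coloneqq\lambda^{-1}\pi_kM_k[(A\cdot+y)_\#\nu],
    \qquad \|A\|_{\op}\le2,\quad|y|\le2\sqrt n,\quad\tfrac12\le\lambda\le2.
\]
The parameter set has dimension $n^2+n+1$ and Euclidean diameter $O(\sqrt n)$.
By \eqref{eq: borell}, $\Xi$ is $O(n^{k/2})$-Lipschitz.
Hence its image has an $n^{-k}$-net $\mathcal N$ for the norm $|\cdot|$
with at most $\exp(Cn^2\log n)\le2^{D_k-1}$ points.

For (i), Lem.~\ref{lem: packing} and Cor.~\ref{cor: monotone} give
\begin{equation}
    \label{eq: separated}
    |T_J-T_{J'}|\gtrsim\delta\sqrt n
    \qquad\text{for distinct } J,J'\in\Omega_\delta.
\end{equation}
Suppose that $\SWass_2(\Wht[\mu_J],O_\#\nu)\le\eps$.
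By Lem.~\ref{lem: moments} and Lem.~\ref{lem: tensors}(i),
\[
    \bigl|M_j[\Wht[\mu_J]]-M_j[O_\#\nu]\bigr|\lesssim n^{j/2}\eps,\qquad j\le k.
\]
Push both measures forward by $\alpha(x)\coloneqq\Sigma_{\mu_J}^{1/2}x+m_{\mu_J}$
and expand $\alpha(x)^{\otimes k}$.
By Lem.~\ref{lem: convex}, the resulting $k$th moment tensors differ by
$\lesssim\sum_jn^{(k-j)/2}n^{j/2}\eps$. With \eqref{eq: polar}, this means
\begin{equation}
    \label{eq: close}
    \bigl|T_J-\Xi(\Sigma_{\mu_J}^{1/2}O,m_{\mu_J},\lambda_J)\bigr|\lesssim n^{k/2}\eps.
\end{equation}
Take $\eps=\eta\delta\eps_k$ with a small constant $\eta=\eta(k)>0$.
Then $T_J$ lies within $C\eta\delta\sqrt n+n^{-k}$ of a point of $\mathcal N$,
and $n^{-k}\le2\delta$.
By \eqref{eq: separated}, distinct $J\in\Omega_\delta$ cannot share this point.
This proves the required property.

For (ii), we have $\delta\asymp1$, and we use the norm
\[
    |T|_*\coloneqq\max\Bigl\{\langle T,h\rangle:h\in\Harm_k,\ \max_{\Sph}|h|\le1\Bigr\}
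    \lesssim n^{k/2}|T|,
\]
where the inequality is Lem.~\ref{lem: tensors}(i).
Testing with $h=(J-J')/(2\beta)$, Cor.~\ref{cor: monotone} gives
$|T_J-T_{J'}|_*\gtrsim n^{k/2}$ for distinct $J,J'\in\Omega_\delta$.
Suppose that $\Wass_2(\Wht[\mu_J],O_\#\nu)\le\eps\sqrt n$.
By polarization, every admissible $h$ satisfies
$|h(x)-h(x')|\lesssim(|x|+|x'|)^{k-1}|x-x'|$.
Push an optimal coupling forward by $\alpha$ and integrate this bound, using the
Cauchy--Schwarz inequality, Lem.~\ref{lem: convex} and \eqref{eq: borell}.
This proves \eqref{eq: close} for the norm $|\cdot|_*$.
So $T_J$ lies within $O(n^{k/2}\eps+n^{-k/2})$ of a point of $\mathcal N$ in this norm.
For a small constant $\eps=\eps(k)$, distinct $J$ again cannot share this point.
\qed
\end{proof}

\section{The Optimal Margin on Affine Classes}

We now show that no log-concave templates beat the bodies $K_J$ by more than a
constant factor. Between the scales $\eps_{k+1}$ and $\eps_k$, the number of
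distinguishable classes is governed by the component $\pi_k\kappa_k$.

\begin{proposition}
\label{prop: upper}
Let $k\ge3$ and $\log c\ge n^{k-1/2}$. Then
$\gamma(\LC_n,c)\lesssim\eps_kc^{-1/D_k}+\eps_{k+1}$.
If $k$ is even, then also
$\gamma(\LC_n^{\mathrm s},c)\lesssim\eps_kc^{-1/D_k}+\eps_{k+2}$.
\end{proposition}
\begin{proof}
Let $\mu_1,\dots,\mu_c$ be whitened templates.
Prop.~\ref{prop: linear} with $p=k$ gives
$\dA([\mu_i],[\mu_j])\lesssim\CD_N(\mu_i,\mu_j)+\eps_{k+2}$.
We divide the components $\pi_\ell\kappa_m$, $3\le m\le N$, into three groups
and measure them in $\Leb^2(\sigma)$.
Recall that a ball in $\R^D$ is covered by at most $(3/\delta)^D$ balls whose radius is
$\delta\le1$ times as large \cite{vershynin}.

The components with $\ell<k$ lie in a ball of radius $O(1)$ and dimension $O(n^{k-1})$.
Cover it by $n_0\le\exp(Cn^{k-1}\log n)$ balls of radius $\eps_{k+2}$.
Note that $n_0<c$ and $n_0\le2^{D_k}$.

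The component $\pi_k\kappa_k$ lies in a ball of radius $C\eps_k$ in $\Harm_k$,
by \eqref{eq: harmonics}. Put $\delta\coloneqq7c^{-1/D_k}$, and cover this ball
by $n_1$ balls of radius $C\delta\eps_k$.
We can take $n_1=1$ if $\delta\ge1$, and $n_1\le(3/7)^{D_k}c$ otherwise.
In both cases, $n_0n_1<c$.

Each remaining component has $\ell=m\ge k+1$ or $m>\ell\ge k$.
By \eqref{eq: harmonics}, it has norm $O(\eps_{k+2})$, with one exception.
The exception is $\pi_{k+1}\kappa_{k+1}$, which has norm $O(\eps_{k+1})$ and
vanishes for symmetric templates if $k$ is even.

Since $n_0n_1<c$, two templates share a ball in both covers.
Their distance obeys the claimed bound.
\qed
\end{proof}

\begin{theorem}
\label{thm: main}
Fix an integer $k_0\ge3$. Let $n$ be sufficiently large in terms of $k_0$, and let
$2\le c\le\exp(n^{k_0})$. With constants depending only on $k_0$,
\begin{align}
    \gamma(\Conv_n,c)\asymp\gamma(\LC_n,c)
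    &\asymp\max_{k\ge3}\;n^{-(k-1)/2}\,c^{-k!/n^k},
    \label{eq: main}\\
    \gamma(\Conv_n^{\mathrm s},c)\asymp\gamma(\LC_n^{\mathrm s},c)
    &\asymp\frac1{cn}+\max_{k\ge4\text{ even}}\;n^{-(k-1)/2}\,c^{-k!/n^k}.
    \label{eq: main symmetric}
\end{align}
In contrast, $\gamma_{\mathrm W}(\Fam,c)\asymp1$ for each of these four families $\Fam$.
\end{theorem}
\begin{proof}
Write $E_k\coloneqq\eps_kc^{-k!/n^k}\le\eps_k$.
For fixed $k$, we have $E_k\asymp\eps_k$ whenever $\log c\le n^k$.
Since $\Conv_n\subset\LC_n$, it suffices to bound the margin from above for
log-concave measures and from below for convex bodies.

\emph{Upper bound in \eqref{eq: main}.}
If $\log c<n^{5/2}$, then Lem.~\ref{lem: cumulants} and Prop.~\ref{prop: linear} give
$\gamma(\LC_n,c)\lesssim1/n\asymp E_3$.
Otherwise, choose $3\le k\le k_0$ with $n^{k-1/2}\le\log c<n^{k+1/2}$.
By Prop.~\ref{prop: upper} and \eqref{eq: dimension},
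$\gamma(\LC_n,c)\lesssim E_k+E_{k+1}$.

\emph{Upper bound in \eqref{eq: main symmetric}.}
Among $c$ templates, two satisfy $|v_\mu-v_\nu|\lesssim1/c$.
If $\log c<n^{7/2}$, then Thm.~\ref{thm: kurtosis} gives
$\gamma(\LC_n^{\mathrm s},c)\lesssim1/(cn)+E_4$.
Otherwise, choose an even $4\le k\le k_0$ with $n^{k-1/2}\le\log c<n^{k+3/2}$.
Then $\eps_{k+2}\asymp E_{k+2}$.
The term $\eps_kc^{-1/D_k}$ is of order $E_k$ if $\log c\le n^{k+1}$, and is at most
$\eps_{k+2}$ if not.
So Prop.~\ref{prop: upper} gives $\gamma(\LC_n^{\mathrm s},c)\lesssim E_k+E_{k+2}$.

\emph{Lower bounds.}
Let $k$ attain the maximum in \eqref{eq: main} or in \eqref{eq: main symmetric}.
We have $E_{k_0},E_{k_0+1}\gtrsim\eps_{k_0+1}$, and one of these two indices is even.
All larger indices have $E_j\le\eps_{k_0+2}$. Hence $k\le k_0+1$.
From $E_k\ge E_{k+2}$ we obtain
\[
    c^{-k!/n^k}\ge n^{-1}c^{-(k+2)!/n^{k+2}}\ge n^{-1}c^{-k!/(2n^k)},
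\]
so $c^{-k!/n^k}\ge n^{-2}$.
Thus \eqref{eq: dimension} and Prop.~\ref{prop: lower}(i) apply, and they give a
margin $\gtrsim E_k$.

For the term $1/(cn)$, note that $v_\mu=4/(n+4)$ for the ball and $v_\mu=4/5$ for the cube.
The value $v_\mu$ varies continuously along the Minkowski interpolation of these bodies.
So there are $c$ symmetric convex bodies with pairwise $|v_\mu-v_\nu|\ge1/(2c)$.
By \eqref{eq: kurtosis} and Lem.~\ref{lem: moments},
$\dA([\mu],[\nu])\gtrsim|v_\mu-v_\nu|/n$.

\emph{Unsliced margin.}
Use $\dW\le\sqrt2$ and Prop.~\ref{prop: lower}(ii) with the even $k\in\{k_0,k_0+1\}$.
\qed
\end{proof}

\begin{corollary}
\label{cor: stairs}
For fixed real $s>2$, large $n$, and $c=\lfloor\exp(n^s)\rfloor$, it holds with
constants depending on $s$ that
\[
    \gamma(\Conv_n,c)\asymp n^{-(\lceil s\rceil-1)/2},
    \qquad
    \gamma(\Conv_n^{\mathrm s},c)\asymp n^{1/2-\lceil s/2\rceil}.
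\]
Moreover, the order $n^{-3/2}$ of the error in Thm.~\ref{thm: kurtosis} is optimal.
\end{corollary}
\begin{proof}
We have $E_k\asymp\eps_k$ for fixed $k\ge s$, while $E_k$ decays faster than any power
of $n$ for $k<s$. This gives both formulas.
For the last claim, take $\lfloor\exp(n^3)\rfloor$ symmetric bodies with margin
$\gtrsim n^{-3/2}$. Two of them satisfy $|v_\mu-v_\nu|\lesssim\exp(-n^3)$.
\qed
\end{proof}

\section{Conclusion}

For convex or log-concave templates in high dimension, and for at most
$\exp(n^{k_0})$ of them, Thm.~\ref{thm: main} gives the best margin that the WR-CDT
metric can offer, up to factors depending on $k_0$.
Each step of the staircase comes from one cumulant tensor.
Its traceless part has about $n^k/k!$ degrees of freedom, and slicing makes them
visible at the scale $n^{-(k-1)/2}$.
Since the unsliced margin stays of constant order, this limit cannot be attributed to
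whitening or to affine invariance.
Our estimates require $n$ to be large in terms of $k_0$, so they do not address the
planar setting of \cite{sonis}. We also leave open the range in which
$\log c$ grows faster than every power of $n$.

\end{document}
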